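# On the guarded adjacent fragment with local Presburger constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Tan proved that satisfiability is EXP-complete for $\mathsf{GP}^2$, the two-variable guarded fragment with local Presburger quantifiers. With three variables the problem is undecidable. We show that the limit on the number of variables can be replaced by adjacency: consecutive arguments of an atom must be variables whose indices differ by at most one. Our logic allows any number of variables, predicates of any arity, local Presburger quantifiers with one free variable and threshold quantifiers with two, but no constants. Its satisfiability and finite satisfiability problems are decidable and TOWER-complete. Both become undecidable if threshold quantifiers may have three free variables, or if a linear constraint may compare a count that depends on two variables with a count that depends on one.

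## 1. Introduction

This paper is about local Presburger quantifiers in guarded formulas with more than two variables. Such a quantifier places a linear constraint on the numbers of neighbours of various kinds that an element has. Adding them to the two-variable guarded fragment gives the logic $\mathsf{GP}^2$ of Bednarczyk et al. [BOPT21]. Lu and Tan [LT24], and independently Bednarczyk and Fiuk [BF22], proved that its satisfiability problem is EXP-complete. The same bound was later obtained for finite satisfiability [BLT26], which also remains decidable under global cardinality constraints [BLPT26].

These results concern two variables and predicates of arity at most two. The restriction cannot simply be dropped, because the three-variable guarded fragment is undecidable once a binary relation is declared functional [Grä99].

We show that it can be weakened to the *adjacency* condition of Bednarczyk, Kojelis and Pratt-Hartmann [BKP24], which two-variable formulas meet after renaming. We call the resulting logic $\mathsf{GAP}$. It can say, for example, that at least half of the flights leaving each airport begin a three-leg itinerary to a hub:
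$$\forall x_1\ \Big(2\cdot\#^{F(x_1,x_2)}_{x_2}\big[\exists x_3x_4\,(\mathit{Itin}(x_1,x_2,x_3,x_4)\wedge \mathit{Hub}(x_4))\big]\ \ge\ \#^{F(x_1,x_2)}_{x_2}[\top]\Big).$$
As in $\mathsf{GP}^2$, each Presburger quantifier has one free variable. We also allow threshold quantifiers $\exists^{\ge c}$ with two free variables. Our results are the following.

- Every $\mathsf{GAP}$ sentence can be translated into a $\mathsf{GP}^2$ sentence with auxiliary predicates. On countable models, the translation preserves the domain and the original unary and binary relations (Theorem 4.7).
- Satisfiability and finite satisfiability of $\mathsf{GAP}$ are TOWER-complete, and are elementary for each fixed number of variables (Theorems 4.8 and 4.10). The lower bound needs only one functional relation. Without counting, the guarded adjacent fragment is 2-EXP-complete [BKP24].
- Both problems are undecidable if threshold quantifiers may have three free variables. The same holds if a Presburger quantifier may mix counts that depend on two variables with counts that depend on one (Theorem 5.1).

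The translation first restricts all quantifiers to walks in an auxiliary graph, and then removes one variable at a time. The conditions on walks $awb$ with a fixed middle part $w$ concern a matrix with rows $a$ and columns $b$. Whether a suitable matrix exists depends only on the number of rows and columns of each type. These numbers can be constrained by a formula with one variable fewer. Down to three variables, lower bounds on them suffice. The step from three variables to two uses Presburger quantifiers, and the theorem of Lu and Tan is applied to its output.

**Other related work.** Variable elimination for adjacent formulas is due to [BKP24]. Section 4.6 explains what we take from that paper and why its reduction does not apply directly. Kojelis [Koj25] proved that the unguarded adjacent fragment with unrestricted counting quantifiers is undecidable. We know of no earlier result on counting in the guarded adjacent fragment.

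We also use the circular witnessing argument of Grädel, Kolaitis and Vardi [GKV97] and the semilinearity of spectra of two-variable logic with counting [KT15, BKT20, BLT26]. Our lower bound uses nested counters in the style of Stockmeyer [Sto74], as does the one for the fluted fragment [PST19]. The difficulty here is to compare counters with guarded quantifiers only.

**Organisation.** Section 2 collects facts about arithmetic and words. Section 3 defines $\mathsf{GAP}$ and its normal form. Section 4 proves the upper and lower bounds, Section 5 treats the undecidable extensions, and Section 6 lists open questions.

## 2. Presburger arithmetic and words

Write $[n]=\{1,\dots,n\}$. Let $\exp_0(n)=n$ and $\exp_{h+1}(n)=2^{\exp_h(n)}$. A bound is *elementary* if it is at most $\exp_h$ for a fixed $h$. The class TOWER consists of the problems decidable in time $\exp_{e(n)}(1)$ for an elementary $e$. Completeness for it refers to elementary reductions [Sch16].

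**Linear constraints.** As in [LT24], a *linear constraint* compares two linear expressions with coefficients in $\mathbb N$ by one of $=,\ne,\le,\ge,<,>,\equiv_d,\not\equiv_d$. We evaluate constraints in $\mathbb N_\infty=\mathbb N\cup\{\infty\}$ with the conventions of that paper. In particular, $z=z+1$ holds exactly when $z=\infty$.

Over $\mathbb N$, any Presburger formula can be turned into a Boolean combination of linear constraints in elementary time [Opp78]. Let $\mathsf C^2$ denote two-variable logic with counting quantifiers.

**Theorem 2.1** ([KT15, BKT20]; for the bound see [BLT26, Theorem 25])**.** *Given a $\mathsf C^2$ sentence $\Theta$ and unary predicates $U_1,\dots,U_d$, one can compute in elementary time a Presburger formula defining the set of vectors $(|U_1^{\mathcal A}|,\dots,|U_d^{\mathcal A}|)$, where $\mathcal A$ ranges over the finite models of $\Theta$.*

**Words.** We identify tuples with non-empty words, and write $\tilde w$ for the reversal of $w$. A function $f:[m]\to[n]$ is *adjacent* if $|f(i+1)-f(i)|\le1$ for all $i<m$. For a word $u$ of length $n$, put $u^f=u_{f(1)}\cdots u_{f(m)}$. If $f$ is adjacent and surjective, we say that $u$ *generates* $u^f$.

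A word is *primitive* if no shorter word generates it. Every word has a primitive generator. A palindrome of length at least two is not primitive.

**Theorem 2.2** ([Pra24]; see [BKP24, Lemmas 2 and 3])**.**

1. *Two primitive words that generate the same word are equal or are reversals of each other.*
2. *Let $p$ be primitive, and let $f,g$ be surjective adjacent functions with $p^f=p^g$. Then, for every $t$, the positions $f(t)$ and $g(t)$ are related by the least equivalence containing all pairs $(i,j)$ for which $p_i\cdots p_j$ is a palindrome.*

Call $w$ *reducible* if $w=u^g$ for a shorter word $u$ and an adjacent $g$ with $g(1)=1$ and $g(|w|)=|u|$. Reducibility is invariant under reversal, and a word with a reducible factor is reducible.

**Lemma 2.3.** *Let $a,b$ be letters and let $w$ be irreducible. If $awb$ is not primitive, then it has a palindromic prefix or suffix of length at least two.*

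*Proof.* Write $awb=p^f$ with $p$ shorter than $awb$. If $f(i)=f(i+1)$ for some $i$, then $awb$ has a factor $cc$. This factor is reducible, so it does not lie inside $w$. Hence it is a prefix or a suffix.

Otherwise $f$ consists of at least two maximal monotone pieces. Take a shortest one, with $d$ steps. If it is the first or last piece, the prefix or suffix of length $2d+1$ is a palindrome. If not, both neighbouring pieces have at least $d$ steps. Then $awb$ has a factor obtained by traversing a word of length $d+1$ forwards, backwards and forwards again. This factor is reducible, so it is a prefix or a suffix. It begins and ends with palindromes of length $2d+1$. ∎

## 3. Guarded adjacent fragment with local Presburger quantifiers ($\mathsf{GAP}$)

Vocabularies consist of predicates of arbitrary positive arity. Equality is available and there are no constants. Put $\bar x_n=x_1\cdots x_n$. An *adjacent $n$-atom* is an atom $R(\bar x_n^f)$ with $f$ adjacent, where $R$ may be equality.

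**Local Presburger (LP) quantifiers.** The term $\#_y^\alpha[\psi]$ denotes the number, in $\mathbb N_\infty$, of values of $y$ that satisfy $\alpha\wedge\psi$. An LP quantifier is a linear constraint whose variables are replaced by such terms.

**The class $\mathsf{GAP}$.** Let $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ be the least sets of formulas closed under the following rules. In (F2)–(F4), the *guard* $\alpha$ is an adjacent atom containing all free variables of $\psi$.

- **(F1)** $\mathcal F_n$ contains the adjacent $n$-atoms and is closed under Boolean connectives.
- **(F2)** If $m>n$, $\psi\in\mathcal F_m$, and $\alpha$ is an $m$-atom containing $x_{n+1},\dots,x_m$, then $\exists x_{n+1}\cdots x_m(\alpha\wedge\psi)\in\mathcal F_n$.
- **(F3)** An LP quantifier is in $\mathcal F_n$ if each of its terms has the form $\#^\alpha_{x_{n+1}}[\psi]$, where $\psi\in\mathcal F_{n+1}$ and the variables of $\alpha$ are exactly $x_n,x_{n+1}$.
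- **(F4)** If $c\ge1$, $\psi\in\mathcal F_{n+1}$, and the variables of $\alpha$ are exactly $x_{n-1},x_n,x_{n+1}$, then $\exists^{\ge c}x_{n+1}(\alpha\wedge\psi)\in\mathcal F_n$.

The $\mathsf{GAP}$ sentences are the members of $\mathcal F_0$. Universal quantifiers are abbreviations, and we omit guards $x=x$. Rules (F1) and (F2) alone give the guarded adjacent fragment. The *width* of a sentence is the largest number of free variables in a subformula.

Every $\mathsf{GP}^2$ sentence becomes a $\mathsf{GAP}$ sentence of width at most two after renaming: in a subformula with free variable $x_n$, use $x_{n+1}$ for the next bound variable. We rely on the following result.

**Theorem 3.1.** *Satisfiability of $\mathsf{GP}^2$ is in EXP* [LT24, BF22]*, and so is finite satisfiability* [BLT26]*.*

**Remark 3.2.** A satisfiable $\mathsf{GAP}$ sentence has a countable (possibly finite) model. To see this, expand a model by a relation for each subformula and take a countable elementary substructure. This preserves all counts in $\mathbb N_\infty$. From now on, all structures are countable.

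Fix an input sentence $\varphi$, and let $\Sigma_0$ be its set of unary and binary predicates. We write $\Phi\simeq\Phi'$ if the $\Sigma_0$-structures that expand to models of $\Phi$ are exactly those that expand to models of $\Phi'$.

**Walk sentences.** Let $E$ be a fresh binary predicate, and put $W_n=\bigwedge_{i<n}E(x_i,x_{i+1})$. An *$n$-walk* is a tuple satisfying $W_n$. A *walk sentence of width $k$* is the conjunction of a $\mathsf{GP}^2$ sentence $\Psi$, which implies that $E$ is reflexive and symmetric, with sentences of the forms
$$\forall\bar x_n\,(W_n\to\psi),\tag{1}$$
$$\forall\bar x_{n-1}\,\big(W_{n-1}\wedge\chi\to\exists^{\ge c}x_n\,(E(x_{n-1},x_n)\wedge\psi)\big)\qquad(n\ge2),\tag{2}$$
$$\forall\bar x_{n-1}\,\big(W_{n-1}\wedge\chi\to\exists^{\le c}x_n\,(E(x_{n-1},x_n)\wedge\psi)\big)\qquad(n=3).\tag{3}$$
Here $n\le k$ is the width of the conjunct. The formulas $\psi$ and $\chi$ are Boolean combinations of adjacent $n$-atoms and $(n-1)$-atoms, respectively.

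If $u$ is a walk and $f$ is adjacent, then $u^f$ is a walk. The converse holds when $f$ is surjective.

**Lemma 3.3.** *If $\varphi$ has width at most $k$, where $k\ge2$, then a walk sentence $\Phi\simeq\varphi$ of width $k$ can be computed in polynomial time.*

*Proof.* We first relativise $\varphi$ to walks.

- In each block (F2), replace $\exists x_i$ by $\exists x_i(E(x_{i-1},x_i)\wedge\cdots)$ whenever $x_{i-1}$ occurs in the guard.
- Replace each term $\#^\alpha_{x_{n+1}}[\psi]$ by $\#^{E(x_n,x_{n+1})}_{x_{n+1}}[\alpha\wedge\psi]$.
- Add the conjunct $E(x_n,x_{n+1})$ under each quantifier (F4).

Call the result $\varphi^E$. Its evaluation inspects the original predicates only on walks. If $E$ is reflexive and symmetric and all tuples in the original relations are walks, then every assignment satisfying a guard forms a walk. In that case $\varphi$ and $\varphi^E$ are equivalent.

Let $\Psi$ say that $E$ is reflexive and symmetric and contains every binary relation of $\Sigma_0$. A model of $\varphi$ satisfies $\Psi\wedge\varphi^E$ when $E$ is the total relation. Conversely, take a model of $\Psi\wedge\varphi^E$ and delete from the original relations all tuples that are not walks. This preserves $\varphi^E$ and the relations of $\Sigma_0$, and gives a model of $\varphi$. Hence $\varphi\simeq\Psi\wedge\varphi^E$.

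Next, put a vacuous quantifier $\forall x_1$, guarded by $x_1=x_1$, in front of $\varphi^E$. Rename the other quantified subformulas $\theta$ from the inside out. The free variables of $\theta$ have consecutive indices, so after a shift they are $\bar x_{n-1}$ and the bound variable is $x_n$. If $n\ge2$, replace $\theta$ by a fresh atom $q(\bar x_{n-1})$ and define $q$ on walks as follows.

- For $\exists x_n(E(x_{n-1},x_n)\wedge\psi)$, add (2) with $\chi=q$ and $c=1$. Add also (1) for $\psi\to q$.
- For a quantifier (F4), add (2) with $\chi=q$. Add also (3) with $\chi=\neg q$ and bound $c-1$.
- For an LP quantifier, name the bodies of its terms by binary predicates, using (1). Then add $\forall x(q(x)\leftrightarrow\theta)$ to $\Psi$.

If $\theta=\exists x_1\psi$ is closed, name $\psi$ by a unary predicate $p$, using (1), and add $\forall x(q(x)\leftrightarrow\exists y\,p(y))$ to $\Psi$. Replace $\theta$ by $q(x_i)$, where $x_i$ is any variable of the nearest enclosing guard.

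Each subformula is evaluated only on walks, so these replacements preserve truth. The sentence that remains has the form (1). ∎

## 4. The satisfiability of $\mathsf{GAP}$

In Sections 4.1–4.3 we fix a walk sentence $\Phi$ of width $k+1\ge3$ and reduce its width to $k$. Section 4.4 gives the algorithm and Section 4.5 the lower bound.

### 4.1. Terminology

Let $\psi_0$ be the conjunction of the formulas $\psi$ in the conjuncts (1) of width $k+1$. The conjuncts (2) and (3) of width $k+1$ are called *bounds*. For $2\le s\le k$, add a fresh $s$-ary predicate $P_s$, intended to hold on palindromes.

Let $\Phi^-$ be the walk sentence of width $k$ with the following conjuncts.

1. The sentence $\Psi$ and all conjuncts of $\Phi$ of width at most $k$.
2. For each $s$, the conjunct $\forall\bar x_j(W_j\to P_s(\bar x_j^{\,e}))$, where $j=\lceil s/2\rceil$ and $e(i)=\min(i,s+1-i)$. It makes $P_s$ true on all palindromic $s$-walks.
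3. All *contractions* of conjuncts of width $k+1$. To form one, take $3\le n\le k$ and an adjacent $g:[k-1]\to[n-2]$ with $g(1)=1$ and $g(k-1)=n-2$. Substitute $x_1(x_2\cdots x_{n-1})^g x_n$ for $\bar x_{k+1}$ in $\chi$ and $\psi$, and write the conjunct of the same form with width $n$.

The contractions hold exactly when the conjuncts of width $k+1$ hold at all $k$-walks $aw$ with $w$ reducible.

**Types.** An *$n$-type* is a truth assignment to the adjacent $n$-atoms over equality, the predicates of $\Phi$ and the $P_s$. We also regard it as a conjunction of literals. The type of a tuple $u$ is written $\mathrm{tp}(u)$. For adjacent $f$, the type $\tau^f$ gives $R(\bar x^g)$ the value that $\tau$ gives $R(\bar x^{f\circ g})$. Thus $\mathrm{tp}(u^f)=\mathrm{tp}(u)^f$. We write $\tilde\tau$ for the reversal of $\tau$.

Let $\tau$ be a $(k+1)$-type. Let $\approx_\tau$ be the least equivalence on $[k+1]$ that relates $i+t$ to $j-t$, for $0\le t\le j-i$, whenever $\tau$ makes $P_{j-i+1}(x_i\cdots x_j)$ true. We call $\tau$ *coherent* if it gives the same value to $R(\bar x^f)$ and $R(\bar x^g)$ whenever $f(t)\approx_\tau g(t)$ for all $t$. It is *admissible* if both $\tau$ and $\tilde\tau$ are coherent and satisfy $\psi_0$.

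**Links.** The *row label* of $\tau$ is its restriction to $\bar x_k$. Its *column label* is the row label of $\tilde\tau$. A *link* is a non-empty countable matrix $M$ of $(k+1)$-types in which the entries of each row share their row label and the entries of each column share their column label.

A link is *symmetric* if its rows and columns have the same index set and
$$M(b,a)=\widetilde{M(a,b)},\qquad M(a,a)=M(a,a)^{e_0},\qquad\text{where } e_0(i)=\min(i,k+2-i).$$
A diagonal entry is then determined by the label of its row.

A row *meets* a bound if its label falsifies $\chi$, or if the number of its entries satisfying $\psi$ is as the bound requires. For a column we use the reversed entries. A link is *valid* if all its entries are admissible and all its rows and columns meet all bounds.

Let $N(a)$ be the set of $E$-neighbours of $a$. A link *fits* a $(k-1)$-walk $w$ if the following conditions hold.

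- Its rows are the elements $a\in N(w_1)$, and row $a$ has label $\mathrm{tp}(aw)$.
- Its columns are the elements $b\in N(w_{k-1})$, and column $b$ has label $\mathrm{tp}(b\tilde w)$.
- It is symmetric if $w$ is a palindrome.

### 4.2. The characterisation of the satisfiability of $\Phi$

**Lemma 4.1.** *Let $\mathcal A\models\Phi$, and interpret each $P_s$ by the palindromes. Then $\mathcal A\models\Phi^-$, and every $(k-1)$-walk is fitted by a valid link.*

*Proof.* The first claim is immediate. For a walk $w$, put $M(a,b)=\mathrm{tp}(awb)$. Positions related by $\approx$ carry equal elements, so all realised types are coherent. The remaining conditions of validity are the conjuncts of width $k+1$ at the walks $aw$ and $b\tilde w$. ∎

**Lemma 4.2.** *Suppose that $\mathcal B\models\Phi^-$ and that every $(k-1)$-walk of $\mathcal B$ is fitted by a valid link. Then $\Phi$ has a model with the same domain and the same unary and binary relations as $\mathcal B$.*

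*Proof.* Let $\mathcal W$ contain one member of $\{w,\tilde w\}$ for each irreducible $(k-1)$-walk $w$. Choose a valid link $M_w$ fitting each $w\in\mathcal W$.

Call an atom *covering* if it contains all of $x_1,\dots,x_{k+1}$. A non-covering adjacent atom omits $x_1$ or $x_{k+1}$. Therefore
$$M_w(a,b)\text{ and }\mathrm{tp}^{\mathcal B}(awb)\text{ agree on non-covering atoms.}\tag{4}$$
In particular, $M_w(a,b)$ makes the appropriate $P_s$ true on every proper palindromic factor of $awb$ of length at least two.

We obtain $\mathcal A$ by changing $\mathcal B$ as follows. For each primitive walk $awb$ with $w\in\mathcal W$ and each covering atom $R(\bar x^f)$, put $(awb)^f$ in $R$ exactly when $M_w(a,b)$ makes the atom true.

*The changes are consistent.* Suppose that two of them concern the same tuple. By Theorem 2.2(1), they come from the same walk $awb$, or from $awb$ and its reversal. In the second case $w=\tilde w$, by the choice of $\mathcal W$. Then $M_w$ is symmetric, and the two walks prescribe the same changes.

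It remains to consider $(awb)^f=(awb)^g$ with $f,g$ surjective. A primitive word is not a palindrome, so all its palindromic factors are proper. Theorem 2.2(2) gives $f(t)\approx_\tau g(t)$ for all $t$, where $\tau=M_w(a,b)$. Since $\tau$ is coherent, the two prescriptions agree.

*Short tuples keep their types.* If $|u|\le k$, then $u^f$ has a primitive generator of length at most $k$. By Theorem 2.2(1), it is not among the changed tuples. Thus the unary and binary relations are unchanged, $\mathcal A\models\Phi^-$, and (4) also holds for $\mathcal A$.

*The links are realised.* Let $w\in\mathcal W$ and $\tau=M_w(a,b)$. We claim that $\mathrm{tp}^{\mathcal A}(awb)=\tau$. For primitive $awb$, this follows from the construction and (4). Otherwise we find a non-surjective adjacent $e:[k+1]\to[k+1]$ with $(awb)^e=awb$ and $\tau^e=\tau$.

- If $awb$ is a palindrome, then $\tau$ is a diagonal entry of a symmetric link. Take $e=e_0$.
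- If not, Lemma 2.3 gives a palindromic prefix or suffix of length $s$ with $2\le s\le k$. For a prefix, take $e(i)=\max(i,s+1-i)$. Then $e(i)\approx_\tau i$ for all $i$, so $\tau^e=\tau$ by coherence. For a suffix, take the mirror image of this function.

In both $\tau$ and $\mathrm{tp}^{\mathcal A}(awb)$, each atom $R(\bar x^g)$ now has the value of the non-covering atom $R(\bar x^{e\circ g})$. The claim follows from (4).

Finally, consider the conjuncts of width $k+1$ at a $k$-walk $aw$. If $w$ is reducible, they hold by the contractions. If $w\in\mathcal W$, they hold by the validity of row $a$ of $M_w$. If $\tilde w\in\mathcal W$, they hold by the validity of column $a$ of $M_{\tilde w}$. Hence $\mathcal A\models\Phi$. ∎

### 4.3. Removing one variable

We now express, with width $k$, that every $(k-1)$-walk is fitted by a valid link.

**The case $k\ge3$.** All bounds then have the form (2). Let $c$ be one plus the sum of their thresholds, and let $T$ be the number of $k$-types. Call a link *small* if it has at most $6c(c+1)T$ rows and at most that many columns.

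**Lemma 4.3.** *Let $k\ge3$. For every valid link there is a small valid link with the same sets of row and column labels, in which no row or column label occurs more often than before. If the given link is symmetric, the small one can be chosen symmetric.*

*Proof.* Regard the rows and columns as vertices. In the symmetric case, row $a$ and column $a$ are one vertex. In the other case, set $M(b,a)=\widetilde{M(a,b)}$ for each column $b$ and row $a$. Partition the vertices into classes by label, keeping rows and columns apart in the non-symmetric case. There are at most $2T$ classes.

For each vertex $u$, fix at most $c$ *witnesses* $v$ whose entries $M(u,v)$ suffice for $u$ to meet all bounds. Call a class *large* if it has at least $3c$ vertices, and let $K$ be the union of the other classes. In each large class choose three disjoint groups of $c$ vertices, numbered modulo 3. Keep only $K$, the witnesses of vertices in $K$, and the groups. At most $6c(c+1)T$ vertices remain, and every class is represented.

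Let $u\notin K$ be a remaining vertex. Put $j=i+1$ if $u$ lies in a group numbered $i$, and $j=0$ if it lies in no group. Map the witnesses $v\notin K\cup\{u\}$ of $u$ injectively to vertices $v'$, with $v'$ in group $j$ of the class of $v$. Give $(u,v')$ the original entry $M(u,v)$, and give $(v',u)$ its reversal. Leave all other entries unchanged.

The numbering ensures that no pair is overwritten from both ends. Diagonal entries and entries involving $K$ are untouched. Thus every remaining vertex meets its bounds. Each new entry is admissible and has the correct labels. ∎

**Lemma 4.4.** *If $k\ge3$, one can compute in elementary time a walk sentence $\Phi'\simeq\Phi$ of width $k$.*

*Proof.* For each small valid link $L$, indexed by initial segments of $\mathbb N$, introduce a predicate $C_L$ of arity $k-1$. Let $\Phi'$ consist of $\Phi^-$ and the following statements about every $(k-1)$-walk $w$.

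- **(a)** Some $C_L(w)$ holds. If $P_{k-1}(w)$ holds, then $C_L(w)$ holds only for symmetric $L$.
- **(b)** If $C_L(w)$ holds, then $\mathrm{tp}(b\tilde w)$ is a column label of $L$ for every $b\in N(w_{k-1})$. Moreover, a label carried by $r$ columns of $L$ is obtained from at least $r$ such elements $b$.
- **(c)** The same holds for the row labels of $L$ and the types $\mathrm{tp}(aw)$ with $a\in N(w_1)$.

These are conjuncts (1) and (2) of width at most $k$. In (b), take $w=x_1\cdots x_{k-1}$ and $b=x_k$. In (c), take $w=x_{k-1}\cdots x_1$ and $a=x_k$. There are at most doubly exponentially many types, so $\Phi'$ can be written in triply exponential time.

By Lemmas 4.1 and 4.3, every model of $\Phi$ expands to a model of $\Phi'$.

Conversely, let $\mathcal B\models\Phi'$. For a $(k-1)$-walk $w$, choose $L$ with $C_L(w)$. By (b) and (c), there are label-preserving surjections $\mu$ from $N(w_1)$ onto the rows of $L$, and $\nu$ from $N(w_{k-1})$ onto its columns. If $w$ is a palindrome, then $L$ is symmetric and we take $\mu=\nu$. The link $(a,b)\mapsto L(\mu(a),\nu(b))$ fits $w$. It is valid, since repeating rows and columns preserves lower bounds. Lemma 4.2 completes the proof. ∎

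**The case $k=2$.** Upper bounds may now occur, so rows cannot be repeated freely. However, $w$ is a single element, and only symmetric links matter. The *vector* of a symmetric link gives, for each 2-type $\lambda$, the number $z_\lambda\in\mathbb N_\infty$ of vertices with label $\lambda$.

The next lemma, without its time bound, also follows from [BKT20]. To obtain the bound we reduce it to Theorem 2.1.

**Lemma 4.5.** *If $k=2$, one can compute in elementary time a Boolean combination $\xi$ of linear constraints that defines, over $\mathbb N_\infty$, the vectors of the valid symmetric links.*

*Proof.* Let $c\ge1$ exceed all thresholds in the bounds. The *kind* of a vertex $u$ consists of its label and the function
$$\kappa_u(\tau)=\min\big(c,\ |\{v\ne u: M(u,v)=\tau\}|\big).$$
In any kind, $\kappa_u(\tau)$ may be positive only if the row label of $\tau$ is the label of $u$. The kind determines whether the row of $u$ has admissible entries and meets all bounds. If so, we call the kind *valid*.

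A *sketch* consists of the following data:

- disjoint finite sets $F$ and $X$, not both empty, and a subset $G\subseteq X$;
- a valid kind for each vertex of $F\cup X$;
- mutually reversed entries $M(u,v)$ and $M(v,u)$ for all distinct $u\in F$ and $v\in F\cup X$.

Let $s_u(\tau)$ be the number of specified entries $M(u,v)$ equal to $\tau$, truncated at $c$. Say that $u$ has *room* for $\tau$ if $s_u(\tau)<\kappa_u(\tau)$ or $\kappa_u(\tau)=c$. We require:

- **(S1)** For $u\in F$, we have $s_u=\kappa_u$, and $\kappa_u(M(u,v))=c$ for all $v\in G$.
- **(S2)** For $u\in X$, we have $s_u\le\kappa_u$. If $s_u(\tau)<\kappa_u(\tau)$, some vertex of $G$ has room for $\tilde\tau$.
- **(S3)** For all $u,v\in X$, possibly equal, some $\tau$ satisfies $\kappa_u(\tau)=\kappa_v(\tilde\tau)=c$.

The vector of a sketch is $\infty$ at labels occurring in $G$. At the other labels it counts the vertices of $F\cup X$. We show that sketches and valid symmetric links have the same vectors.

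*From a link to a sketch.* Start with the finite set $F$ of vertices whose kind occurs finitely often. For each $\tau$, let $S_\tau$ be the set of $u\notin F$ such that $M(u,v)=\tau$ for some $v\notin F\cup\{u\}$. While some $S_\tau$ is finite and non-empty, add it to $F$. This empties $S_\tau$ permanently. So the process stops with $F$ finite and every $S_\tau$ empty or infinite.

Group the vertices outside $F$ by their kind and their entries towards $F$. There are finitely many groups. Let $G$ contain one vertex from each infinite group. Choose a finite $X\supseteq G$ outside $F$, large enough that $s_u=\kappa_u$ for all $u\in F$. Then (S1) holds and the vector is unchanged.

For (S2), suppose that $s_u(\tau)<\kappa_u(\tau)$. Then $S_{\tilde\tau}$ is non-empty, so it is infinite and meets an infinite group. The representative of that group has room for $\tilde\tau$.

For (S3), take disjoint sets of $n$ vertices of each of the two kinds. A vertex $u$ has boundedly many entries $\tau$ with $\kappa_u(\tau)<c$. Thus only $O(n)$ of the $n^2$ pairs fail to provide the required type, and some pair provides it when $n$ is large.

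*From a sketch to a link.* Add countably infinitely many copies of each vertex of $G$, with the same kind and the same entries towards $F$. By (S1), the vertices of $F$ have their prescribed kinds.

Enumerate the vertices outside $F$ and treat them in turn. If the current vertex $u$ has fewer than $\kappa_u(\tau)$ entries $\tau$, supply the missing ones. For each, use a new copy of a vertex of $G$ with room for $\tilde\tau$, choosing one that comes later in the enumeration and has not been used before. This is possible by (S2). Each vertex is used in this way at most once, and before its own turn, so it ends with its prescribed kind.

Fill the remaining pairs with the types given by (S3), which changes no kind. Fill the diagonal according to the labels. The result is a valid symmetric link with the required vector.

*The formula.* Sketches are the finite models of a $\mathsf C^2$ sentence computable in elementary time. It has unary predicates for $F$, $X$, $G$ and the kinds, and a binary predicate for each type. Apply Theorem 2.1 to the numbers of vertices of each label in $F\cup X$ and in $G$.

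For each set $I$ of labels, restrict to sketches in which exactly the labels of $I$ occur in $G$. Project onto $(z_\lambda)_{\lambda\notin I}$ and eliminate quantifiers. Add $z_\lambda=z_\lambda+1$ for $\lambda\in I$ and $z_\lambda\ne z_\lambda+1$ for $\lambda\notin I$. The disjunction over all $I$ is $\xi$. ∎

**Lemma 4.6.** *If $k=2$, one can compute in elementary time a walk sentence $\Phi'\simeq\Phi$ of width two.*

*Proof.* Start with $\Phi^-$. For each 2-type $\lambda$, use (1) to make a fresh atom $B_\lambda(x_1,x_2)$ equivalent on walks to $\lambda(x_2,x_1)$. Add the $\mathsf{GP}^2$ sentence obtained from $\forall x\,\xi$ by replacing each $z_\lambda$ with $\#_y^{E(x,y)}[B_\lambda(x,y)]$. By Lemma 4.5, it says exactly that every element is fitted by a valid link. Now apply Lemmas 4.1 and 4.2. ∎

### 4.4. The algorithm and its complexity

**Theorem 4.7.** *Given a $\mathsf{GAP}$ sentence $\varphi$ of width at most $k$, where $k\ge2$, one can compute a $\mathsf{GP}^2$ sentence $\varphi^*\simeq\varphi$ in time $\exp_{O(k)}(|\varphi|)$.*

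*Proof.* Apply Lemma 3.3, and then Lemmas 4.4 and 4.6 until the width is two. Each of the $k-2$ rounds costs a number of exponentials that does not depend on $k$.

It remains to remove each predicate $R$ of arity $r\ge3$. Introduce a unary predicate $R^\circ(x)$ for $R(x,\dots,x)$. For each surjective $f:[r]\to[2]$ with $f(1)=1$, introduce a binary predicate $R_f(x,y)$ for $R((xy)^f)$, and add $\forall x(R_f(x,x)\leftrightarrow R^\circ(x))$. Rewrite all $R$-atoms with these predicates.

A tuple with exactly two distinct entries has a unique form $(ab)^f$ with $f$ as above. Hence any interpretation of the new predicates that satisfies the added axioms comes from an interpretation of $R$. The resulting sentence is in $\mathsf{GP}^2$. ∎

The algorithm computes $\varphi^*$ and runs the appropriate procedure of Theorem 3.1 on it. It is correct by Remark 3.2 and because the translation preserves domains. This proves the upper bound.

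**Theorem 4.8.** *Satisfiability and finite satisfiability of $\mathsf{GAP}$ are in TOWER. For every fixed width, both are decidable in elementary time.*

Since the unary relations are preserved, the result of [BLPT26] extends as well.

**Corollary 4.9.** *Finite satisfiability is decidable for the conjunction of a $\mathsf{GAP}$ sentence with a Boolean combination of linear inequalities on the cardinalities of its unary predicates.*

*Proof.* Replace the sentence by its translation. By [BLPT26, Theorem 5], the problem is decidable for $\mathsf{GP}^2$ without congruences over loop-free structures. We remove loops by recording them in unary predicates and treating the case $x=y$ separately in each quantifier.

For each term $t$ and modulus $d$, add a fresh binary predicate $R$. Require $d\cdot t'\le t<d\cdot t'+d$ at every element, where $t'=\#_y^{R(x,y)}[\top]$. The residue of $t$ is then $t-d\cdot t'$, so congruences become Boolean combinations of equations. ∎

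### 4.5. The lower bound

**Theorem 4.10.** *Satisfiability and finite satisfiability of $\mathsf{GAP}$ are TOWER-hard. For each $h\ge2$, they are $(h-1)$-EXPSPACE-hard at width $2h+2$. This holds even if the only use of (F3) and (F4) is the conjunct $\forall x\ \#_y^{S(x,y)}[\top]=1$.*

*Proof.* Let $\Gamma=\{0,\dots,g-1\}$ with $g\ge2$. We require every element to have exactly one $S$-successor and to satisfy exactly one predicate $U_\sigma$ with $\sigma\in\Gamma$. Write $a[i]$ for the letter found $i$ steps from $a$.

Put $L_0=1$ and $L_{j+1}=g^{L_j}$. Let $\mathrm{word}_j(a)=a[0]\cdots a[L_j-1]$. Let $\mathrm{val}_j(a)<L_{j+1}$ be the value of this word in base $g$, with the least significant digit first. Thus values at level $j$ are positions in words at level $j+1$.

Fix a finite family of deterministic automata over $\Gamma\times\Gamma$, which read pairs $(u,u')$ of words of equal length. It includes the following automata:

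- $\mathit{Eq}$, which accepts if $u=u'$;
- $\mathit{Dec}$, which accepts if the value of $u$ is that of $u'$ plus one;
- $\mathit{Zero}$ and $\mathit{Max}$, which accept if $u$ has the least or the greatest possible value, respectively.

For each automaton $\rho$, each $j\le h$ and each $1\le m\le2+2(h-j)$, introduce an $m$-ary predicate $\rho_{j,m}$. We shall enforce
$$\rho_{j,m}(a_1,\dots,a_m)\ \Longrightarrow\ \rho\text{ accepts }(\mathrm{word}_j(a_1),\mathrm{word}_j(a_m)).\tag{5}$$
For $j=0$, this is a guarded universal sentence about the letters of $a_1$ and $a_m$.

For $j<h$, introduce binary predicates $Q_{j,\sigma}$. For each predicate $\rho_{j+1,m}$ and each state $q$ of $\rho$, introduce fresh $(m+1)$-ary predicates $F_q$ and $B_q$. Let $q_0$ be the initial state of $\rho$ and $\delta$ its transition function. Let $\mathit{acc}_q$ be $\top$ if $q$ is accepting and $\bot$ otherwise. With $\bar x=x_1\cdots x_m$, take the universal closures of
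$$Q_{j,\sigma}(z,x)\to\big(\mathit{Zero}_{j,1}(z)\wedge U_\sigma(x)\big)\vee\exists x'z'\big(\mathit{Dec}_{j,4}(z,x,x',z')\wedge S(x,x')\wedge Q_{j,\sigma}(z',x')\big),\tag{6}$$
$$\rho_{j+1,m}(\bar x)\to\exists z\big(F_{q_0}(z,\bar x)\wedge\mathit{Zero}_{j,1}(z)\big),\tag{7}$$
$$F_q(z,\bar x)\to\exists z'\Big(\mathit{Eq}_{j,m+2}(z,\bar x,z')\wedge\bigvee_{\sigma,\sigma'}\big(Q_{j,\sigma}(z,x_1)\wedge Q_{j,\sigma'}(z',x_m)\wedge B_{\delta(q,\sigma,\sigma')}(\bar x,z')\big)\Big),\tag{8}$$
$$B_q(\bar x,z')\to\big(\mathit{acc}_q\wedge\mathit{Max}_{j,1}(z')\big)\vee\exists z\big(\mathit{Dec}_{j,m+2}(z,\bar x,z')\wedge F_q(z,\bar x)\big).\tag{9}$$
These sentences are guarded and have width at most $2h+2$. They are adjacent when the variables are numbered in the order $z,x,x',z'$ in (6), in the order $z,\bar x,z'$ in (8), and in the reverse of the latter order in (7) and (9).

*Every model satisfies (5).* Assume (5) at level $j$. Since $S$ is functional, (6) and induction on $\mathrm{val}_j(b)$ show that $Q_{j,\sigma}(b,a)$ implies $a[\mathrm{val}_j(b)]=\sigma$.

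Suppose that $\rho_{j+1,m}(\bar a)$ holds. Apply (7), and then (8) and (9) alternately. This produces elements $b_0,b_0',b_1,b_1',\dots$ with $\mathrm{val}_j(b_i)=\mathrm{val}_j(b_i')=i$. They satisfy $F_{q_i}(b_i,\bar a)$ and $B_{q_{i+1}}(\bar a,b_i')$, where $q_{i+1}=\delta(q_i,a_1[i],a_m[i])$. Values are below $L_{j+1}$, so the first disjunct of (9) eventually holds. At that point $\rho$ has read both words completely and accepts.

*There is a finite model with equivalence in (5).* Take the domain $\Gamma^{L_h}$. Let $S$ be the cyclic left shift, and let the letter of a word be its first symbol. Interpret $\rho_{j,m}$ by the right side of (5), and $Q_{j,\sigma}(b,a)$ by $a[\mathrm{val}_j(b)]=\sigma$.

Let $F_q(b,\bar a)$ hold if $\rho$, started in $q$, accepts the suffixes of $\mathrm{word}_{j+1}(a_1)$ and $\mathrm{word}_{j+1}(a_m)$ from position $\mathrm{val}_j(b)$. Define $B_q(\bar a,b)$ likewise, from position $\mathrm{val}_j(b)+1$. Every number below $L_{j+1}$ is a value at level $j$, so (6)–(9) hold.

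*The reduction.* Take a deterministic space-bounded Turing machine and an input $s$. Modify the machine to loop forever on acceptance and to halt on rejection. Choose $g$ and $h$ so that its configurations can be written as words in $\Gamma^{L_h}$.

Include in the family an automaton $\mathit{Init}$, testing that $u$ is the initial configuration. Include also an automaton $\mathit{Step}$, testing that $u'$ is the successor configuration of $u$. Both have size polynomial in $g$ and $|s|$. Add
$$\exists x\big(C(x)\wedge\mathit{Init}_{h,1}(x)\big)\ \wedge\ \forall x\big(C(x)\to\exists y(\mathit{Step}_{h,2}(x,y)\wedge C(y))\big).$$
By (5), any model yields an infinite run, so the machine accepts. If the machine accepts, we obtain a finite model from the structure above by interpreting $C$ as the set of configurations of the run.

The sentence has size polynomial in $g$, $h$ and $|s|$, and $L_h\ge\exp_{h-1}(g)$. Fixing $h$ and taking $g$ polynomial in $|s|$ gives $(h-1)$-EXPSPACE-hardness. Taking $h$ elementary in $|s|$ gives TOWER-hardness. ∎

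### 4.6. Comparison with the reduction of Bednarczyk, Kojelis and Pratt-Hartmann

The reduction in [BKP24] also removes one variable at a time. Its authors observe that it carries over to decidable extensions of two-variable logic whose distinguished predicates have arity at most two. We follow them in defining relations on primitive tuples, in marking palindromes by predicates, and in treating degenerate tuples by substitution instances. Lemma 4.4 is a counterpart of their reduction for walks.

Their observation does not give Theorem 4.8 directly. Their reduction produces unguarded sentences, and unguarded two-variable logic with LP quantifiers is undecidable [BOPT21]. Relativising to walks keeps our output guarded. Their logic also has no upper bounds on the number of extensions of a pair, which we handle in Lemmas 4.5 and 4.6.

## 5. Counting with more free variables

**Theorem 5.1.** *Satisfiability and finite satisfiability are undecidable for each of the following logics.*

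1. *The guarded adjacent fragment of width four, extended with guarded quantifiers $\exists^{\le1}$ having up to three free variables.*
2. *$\mathsf{GAP}$ of width three, extended with LP quantifiers that may contain both terms whose guards have variables $x_1,x_2,x_3$ and terms whose guards have variables $x_2,x_3$, with $x_3$ counted.*

*Proof.* (1) We encode a deterministic two-counter machine started with zero counters. Configurations are elements marked with a state, and no element has two states. They are linked by a relation $S$, which is functional in both directions.

The $C_i$-successors of a configuration represent counter $i$ before its instruction is executed, and the $D_i$-successors represent it afterwards. According to the instruction, the two sets are equal, or one is obtained from the other by adding exactly one element. Each non-halting configuration has an $S$-successor in the state determined by its instruction and zero tests. There is an initial configuration with no $C_i$-successors and no $S$-predecessor. All this is expressible with two variables and $\exists^{\le1}$.

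For $i=1,2$, add a 4-ary predicate $B_i$ and the sentences
$$\forall x_1x_2\Big(D_i(x_2,x_1)\to\exists x_3x_4\big(B_i(x_1,x_2,x_3,x_4)\wedge S(x_2,x_3)\wedge C_i(x_3,x_4)\big)\Big),$$
$$\forall x_1x_2\Big(C_i(x_2,x_1)\to\exists x_3x_4\big(B_i(x_4,x_3,x_2,x_1)\wedge S(x_3,x_2)\wedge D_i(x_3,x_4)\big)\Big).$$
Add also $\forall\bar x_4(\beta\to\exists^{\le1}x_4\,\beta)$, where $\beta$ ranges over $B_i(x_1,x_2,x_3,x_4)$ and $B_i(x_4,x_3,x_2,x_1)$.

Whenever $S(a,a')$ holds, $B_i(\cdot,a,a',\cdot)$ now gives a bijection between the $D_i$-successors of $a$ and the $C_i$-successors of $a'$. So the $S$-path from the initial configuration follows the run, and it never repeats an element. Conversely, the run gives a model, which is finite if the run halts.

Hence the sentence is finitely satisfiable exactly when the machine halts. After we forbid the halting state, it is satisfiable exactly when the machine does not halt.

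(2) We adapt the multiplication gadget of [BBR20, BOPT21]. Solvability over $\mathbb N$ of systems of equations $u=1$, $u+v=w$ and $u\cdot v=w$ is undecidable. Represent each unknown $u$ by the number of $X_u$-successors of a root element. Rule (F3) expresses the linear equations and the finiteness of these numbers. For each equation $u\cdot v=w$, take a fresh ternary predicate $G$ and add
$$\forall x_1x_2x_3\big(G(x_1,x_2,x_3)\to X_u(x_2,x_1)\wedge X_w(x_2,x_3)\big),$$
$$\forall x_1x_2\big(X_u(x_2,x_1)\to\#_{x_3}^{G(x_1,x_2,x_3)}[\top]=\#_{x_3}^{X_v(x_2,x_3)}[\top]\big),$$
$$\forall x_1x_2\big(X_w(x_2,x_1)\to\#_{x_3}^{G(x_3,x_2,x_1)}[\top]=1\big).$$
Counting in two ways the $G$-triples with the root in the middle gives $u\cdot v=w$. Thus every model gives a solution. Conversely, every solution gives a finite model consisting of the root and its successors. ∎

## 6. Concluding remarks

Local Presburger quantifiers remain decidable in guarded formulas with any number of variables, provided the atoms are adjacent. This holds over arbitrary structures and over finite ones, and both problems are TOWER-complete.

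We have not determined the exact complexity at any fixed width $k\ge3$. Our lower bound gains one exponential for every two variables, while our upper bound spends several on each variable. We also leave open the case of LP quantifiers with two free variables in which every guard contains both of them. The proof of Theorem 5.1(2) does not cover that case.
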